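# Friedel sum rule and orthogonality catastrophe in the BC Calogero–Sutherland model with a general convex wall

Claude

*Autonomous unpublished manuscript*

**Abstract.** We add a compactly supported $C^3$ potential to the inverse-square wall of the BC-type Calogero–Sutherland model, with all three couplings larger than one. The potential may be arbitrarily strong, provided the total wall potential keeps a positive second derivative. The ground state is then no longer known explicitly. We prove that at distance $x$ from the wall its local density correlations are those of the integrable model, rigidly translated, up to an error $O(x^{-1+\varepsilon})$. In every thermodynamic limit this gives the Friedel sum rule. It also gives the Friedel oscillations of the locally averaged density: every harmonic that decays more slowly than $1/x$ has the amplitude predicted by the replica method, whatever the impurity. Finally, the overlap of the perturbed and unperturbed $N$-particle ground states is $N^{-\lambda(\Delta Q)^2/2+o(1)}$, where $\lambda$ is the two-body coupling and $\Delta Q$ is the displaced charge.

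## I. Introduction

Far from an impurity, a Fermi gas remembers only the phase shift at the Fermi level. The phase shift fixes the displaced charge and the phase of the density oscillations [1], as well as the exponent of the orthogonality catastrophe [2]. Langer and Ambegaokar [3] extended the first of these relations to Fermi liquids by perturbation theory. An interacting gas in one dimension is not a Fermi liquid, but bosonization and boundary conformal field theory predict that a reflecting impurity is again described by one number [4, 5].

Nishigaki, Gangardt and Kamenev [6] examined this prediction in the BC-type Calogero–Sutherland model (BC–CSM) [7]. For rational coupling $\lambda$, in units where $k_F=1$, their replica calculation gave the density

$$\rho(x)\simeq\frac1\pi\Big[1+2\sum_{l\ge1}\frac{d_l(\lambda)}{(2x)^{l^2/\lambda}}\cos 2l(x+\pi Q)\Big],\qquad d_l(\lambda)=\frac{(-1)^l}{2^{l^2/\lambda}}\prod_{j=1}^l\frac{\Gamma(1+j/\lambda)}{\Gamma(1-(j-1)/\lambda)} .\tag{1}$$

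They argued that the amplitudes $d_l$ belong to the liquid and not to the impurity. They also conjectured that $Q$ is always the displaced charge. The impurity available to them is exceptional, however. It is an inverse-square potential, which has no length scale and leaves the ground state in product form.

Earlier exact results depend on that product form. For integer $\lambda$ the density is a finite-dimensional integral [8], and Frahm and Matveenko [9] compared Friedel oscillations and overlaps within the BC family with conformal field theory. For real $\lambda$, Assiotis [10], building on Qu and Valkó [11], found the leading term of the bulk pair correlation. Nikeghbali [12] found the constant term of the mean counting function at the soft edge. For general potentials the orthogonality catastrophe has been proved for free fermions [13], and there is a recent derivation for the integrable Fermi polaron [14]. We know of no earlier proof of Eq. (1), of the sum rule or of the orthogonality exponent for a Luttinger liquid with an impurity of general shape.

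Here we prove all three for the repulsive BC–CSM, $\lambda>1$, with a smooth short-range impurity of any strength that keeps the wall convex. Equation (1) is obtained for the locally averaged density and for the harmonics with $l^2<\lambda$. These always include the leading $2k_F$ oscillation.

The main step is to show that far from the wall the unknown wave function behaves like one particular member of the BC family. The impurity is a marginal perturbation, so this does not follow from power counting. We derive a transport equation that carries information from the wall into the bulk. Its source is a local observable at the wall. A correlation inequality bounds the fluctuations of this source by those of the force on the wall, and the force is a time derivative, so it relaxes quickly. Transport equations and coupled diffusions of this kind come from work on random matrix universality [15, 16]. The amplitudes are identified by continuation from integer $\lambda$, following the strategy of Ref. [10].

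Section II defines the model and states the results. Section III contains a priori bounds, and section IV the transport equation. Relaxation at the wall is treated in section V, and section VI derives the main estimate. Sections VII and VIII deduce the sum rule and the orthogonality exponent, and section IX discusses the scope of the results. The two appendices supply the asymptotics of the integrable model at real coupling.

## II. BC Calogero–Sutherland Model with an Impurity Potential

Put $L=\pi N$ and

$$\kappa(x)=\frac1{2N}\cot\frac x{2N},\qquad w(x)=-\kappa'(x)=\sum_{n\in\mathbb Z}(x+2Ln)^{-2}.$$

On $\Omega=\{0<x_1<\dots<x_N<L\}$ consider the Friedrichs extension of $H=-\Delta+\mathcal V$, where

$$\mathcal V=2\lambda(\lambda-1)\sum_{i<j}\big[w(x_i-x_j)+w(x_i+x_j)\big]+\sum_i\big[\lambda_1(\lambda_1-1)w(x_i)+\lambda_2(\lambda_2-1)w(x_i-L)+V(x_i)\big].\tag{2}$$

For $V=0$ this is the Hamiltonian of Ref. [6] with the angles multiplied by $N$. If $V=0$ and $\lambda_1$ is replaced by $a$, the ground state and its energy are [7]

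$$\Psi_a\propto\prod_i\sin^{a}\frac{x_i}{2N}\cos^{\lambda_2}\frac{x_i}{2N}\prod_{i<j}\Big(\cos\frac{x_i}N-\cos\frac{x_j}N\Big)^\lambda,\qquad E_a=\frac1{N^2}\sum_i\Big((N-i)\lambda+\frac{a+\lambda_2}2\Big)^2 .\tag{3}$$

**Assumptions.** Throughout, $\lambda,\lambda_1,\lambda_2>1$. The real potential $V\in C^3[0,\infty)$ has compact support, does not depend on $N$, and satisfies

$$\frac{d^2}{dx^2}\Big[\frac{\lambda_1(\lambda_1-1)}{x^2}+V(x)\Big]>0\qquad(x>0).\tag{4}$$

Condition (4) holds for every convex $V$, however strong, and for every sufficiently weak $V$ of any shape.

Let $\Psi>0$ be the normalized ground state of $H$, and $E$ its energy. Averages over $\mu=\Psi^2dx$ and $\mu_a=\Psi_a^2dx$ are written $\langle\cdot\rangle$ and $\langle\cdot\rangle_a$. For a function $f$ of one variable put $\hat f=\sum_if(x_i)$. Define

$$\mathcal Q(a)=\frac14-\frac a{2\lambda},\qquad Q_0=\mathcal Q(\lambda_1),\qquad V_1=2V+xV',\qquad Q_N=Q_0-\frac1{\lambda^2}\Big(E-E_{\lambda_1}-\frac12\langle\hat V_1\rangle\Big).\tag{5}$$

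**Theorem 1 (phase shift).** *The sequence $Q_N$ is bounded. For $f\in C_c^\infty(\mathbb R^k)$ let $O_\theta=\sum_{i_1,\dots,i_k}f(x_{i_1}-\theta,\dots,x_{i_k}-\theta)$. For every $\varepsilon>0$ there is a constant $C$, independent of $N$, such that*

$$\big|\langle O_\theta\rangle-\langle O_{\theta+\pi(Q_N-Q_0)}\rangle_{\lambda_1}\big|\le C\theta^{-1+\varepsilon},\qquad1\le\theta\le\sqrt N .$$

By a thermodynamic limit we mean a vague limit $\rho$ of the densities $\langle\sum_i\delta(x-x_i)\rangle$ along a sequence $N\to\infty$. Such limits exist by Lemma 2 below.

**Theorem 2 (sum rule and Friedel oscillations).** *In any thermodynamic limit $Q_N$ converges to a number $Q$, and*

$$\lim_{X\to\infty}\int_0^X\Big(\rho(x)-\frac1\pi\Big)dx=Q .$$

*Let $\rho_{\rm as}$ be the right side of Eq. (1) with this $Q$, summed over $l^2<\lambda$. Then for every $f\in C_c^\infty(\mathbb R)$ and $\varepsilon>0$,*

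$$\int f(x-\theta)\big[\rho(x)-\rho_{\rm as}(x)\big]dx=O(\theta^{-1+\varepsilon})\qquad(\theta\to\infty).$$

**Theorem 3 (orthogonality catastrophe).** *As $N\to\infty$,*

$$(\Psi,\Psi_{\lambda_1})=N^{-\frac\lambda2(Q_N-Q_0)^2+o(1)} .$$

The case $V=0$ of Theorem 2 proves the sum rule conjectured in Ref. [6] for $\lambda,\lambda_1>1$. Equation (5) expresses the charge through the impurity energy, in the spirit of Fumi's theorem [17]. As a check, set formally $\lambda=\lambda_1=1$. To first order in $V$ it then gives $\pi(Q-Q_0)=-\int V(x)\sin^2x\,dx$, which is the Born phase shift.

## III. Monotonicity and Rigidity

Below $N$ is large, and $A\lesssim B$ means $A\le CB$ with $C$ independent of $N$ and of the positions and scales involved. Bounds containing $\varepsilon$ hold for every $\varepsilon>0$. Bounds on $L^q$ norms $\|\cdot\|_q$ hold for every finite $q$. A function on $\Omega$ is called increasing if it is nondecreasing in each coordinate.

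By the Feynman–Kac formula, $P_t=\Psi^{-1}e^{-t(H-E)}\Psi$ is the semigroup of a $\mu$-reversible diffusion that stays in $\Omega$ and solves

$$dX=b(X)\,dt+\sqrt2\,dB,\qquad b=2\nabla\log\Psi .$$

Put $\operatorname{div}g=\sum_i(\partial_ig_i+b_ig_i)$, so that the generator is $\mathcal L=\operatorname{div}\nabla$. The drift and generator built from $\Psi_a$ are denoted by $b^a$ and $\mathcal L_a$.

**Lemma 1.** *(i) The function $\log\Psi$ is concave, and $\partial_i\partial_j\log\Psi\ge0$ for $i\ne j$. Increasing functions are positively correlated under $\mu$. The semigroup $P_t$ preserves increasing functions and does not increase Lipschitz constants.*

*(ii) There are $1<a_-<a_+$, independent of $N$, such that $\Psi/\Psi_{a_-}$ is increasing and $\Psi/\Psi_{a_+}$ is decreasing.*

*Proof.* (i) Since $w''\ge6/x^4$, condition (4) makes $\mathcal V$ convex. We have $w(x_i+x_j)\le w(x_i-x_j)$, and $w''=6w^2-w/N^2$ increases with $w$. Hence $\partial_i\partial_j\mathcal V\le0$ for $i\ne j$.

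Thus $e^{-t\mathcal V}1_\Omega$ is log-concave and log-supermodular. Both properties are preserved by products, Gaussian convolutions and limits [18]. The Trotter formula transfers them to $e^{-tH}1_\Omega$, and so to $\Psi$. Positive correlation is then the FKG inequality.

The matrix $Db$ is negative semidefinite and has nonnegative off-diagonal entries. Two solutions driven by the same noise therefore keep their order, and their distance does not grow.

(ii) By Eq. (4), $x^4V''+6\lambda_1(\lambda_1-1)\ge c>0$. Integration from $x$ to infinity gives $-V'+2\lambda_1(\lambda_1-1)x^{-3}\ge c/(3x^3)$. It follows that

$$W_a=V+\gamma_aw,\qquad\gamma_a=\lambda_1(\lambda_1-1)-a(a-1),$$

is decreasing on $(0,L)$ for $a$ close to $1$, and increasing for large $a$. The ratio $\Psi/\Psi_a$ is the normalized limit of $\mathbb E_x\exp(-\int_0^t\hat W_a(X_s)ds)$, where $X$ has drift $b^a$. This diffusion preserves order by (i). ∎

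By (ii), $\Psi/\Psi_{a_-}$ is bounded for fixed $N$. So for fixed $N$ and some $\gamma>0$,

$$\mu\{\operatorname{dist}(x,\partial\Omega)<\delta\}=O(\delta^{3+\gamma}).\tag{6}$$

Integrations by parts are justified with cutoffs $\chi_\delta$ that vanish in this layer and satisfy $|\nabla\chi_\delta|=O(\delta^{-1})$ and $|\mathcal L\chi_\delta|=O(\delta^{-2})$. In particular $\|\nabla\chi_\delta\|_2\to0$.

We next recall the loop equation of the integrable model. Let $y$ run over the $2N$ points $\pm x_i$ of the circle $\mathbb R/2L\mathbb Z$. For $z=\theta+i\eta$ with $|\theta|\le L$ and $\eta>0$, define

$$G(z)=\sum_y\kappa(z-y),\qquad v_z(x)=\kappa(z-x)-\kappa(z+x)=\frac{\sin(x/N)}{N[\cos(x/N)-\cos(z/N)]}.\tag{7}$$

A function $v$ is identified with the vector field $(v(x_i))_i$. Let $\Phi_z$ be a linear statistic with gradient $v_z$. The drift is

$$b_i^a=2\lambda\sum_{y\ne x_i}\kappa(x_i-y)+(2a-\lambda)\kappa(x_i)+(2\lambda_2-\lambda)\kappa(x_i-L).$$

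The identity $[\kappa(z-x)-\kappa(z-y)]\kappa(x-y)=\kappa(z-x)\kappa(z-y)+1/(4N^2)$ then gives

$$\mathcal L_a\Phi_z=\lambda(G^2+1)+(\lambda-1)G'+\alpha G+\frac{a+\lambda_2-\lambda}N,\qquad\alpha=(2a-\lambda)\kappa(z)+(2\lambda_2-\lambda)\kappa(z-L).\tag{8}$$

For a gradient $v=\nabla\Phi$ put $Kv=-\nabla\mathcal L_a\Phi$. Since $\nabla G=-\partial_zv_z$,

$$Kv_z=(2\lambda G+\alpha)\,\partial_zv_z+(\lambda-1)\,\partial_z^2v_z .\tag{9}$$

Call a probability measure *admissible* if it lies stochastically between $\mu_{a_-}$ and $\mu_{a_+}$ for fixed $1<a_-<a_+$. Lemma 1 shows that $\mu$ is admissible. Let $n(x)$ be the number of particles in $(0,x]$, and extend $e(x)=n(x)-x/\pi$ as an odd function.

**Lemma 2.** *Under any admissible measure, $\|e(x)\|_q\lesssim\log(2+|x|)$ and $\|\hat w\|_{3/2}\lesssim1$.*

*Proof.* Both $n(x)$ and $\hat w$ are monotone on $\Omega$, so it suffices to treat $\mu_a$ with $a>1$. We use the moment argument of Ref. [19]. Let $1\le\eta\le N$. From

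$$-\operatorname{Im}\kappa(z)=N\sinh(\eta/N)\,|w(z)|\tag{10}$$

we get $\sum_y|w(z-y)|\le|G|/\eta$. Put $D=G^2+1$, multiply Eq. (8) by $D^{q-1}\bar D^q$ with $q$ an integer, and integrate by parts:

$$\langle|D|^{2q}\rangle_a\lesssim\big\langle\eta^{-1}(1+|G|)|D|^{2q-1}+\eta^{-2}|G|^2|D|^{2q-2}\big\rangle_a .$$

As $|G|^2\le1+|D|$, Young's inequality gives $\|D\|_{2q}\lesssim1/\eta$. Also $|G+i|\le|D|$, because $\operatorname{Im}G<0$. In particular the number of particles in any unit interval has bounded moments.

For $x\ge1$ consider the smoothed count $-\frac1{2\pi}\operatorname{Im}\int_{-x}^xG(u+i)\,du$. Moving the contour up to height $\min(x,N)$ shows that it equals $x/\pi+O(\log(2+x))$ in $L^q$. A point at distance $d$ from $\{\pm x\}$ contributes $O(x(1+d)^{-1}(x+d)^{-1})$ to its difference from $n(x)$. Summing over unit intervals proves the first bound.

Let $\Phi_0=\sum_i\log\sin(x_i/2N)$. Differentiating the eigenvalue equation in $a$ gives $\mathcal L_a\Phi_0=(2a-1)\hat w-\partial_aE_a$. Multiply by $\hat w^{1/2}$, integrate by parts, and use $w'=-2\kappa w$ and $\kappa^2\le w$. The result is $(2a-2)\langle\hat w^{3/2}\rangle_a\le\partial_aE_a\,\langle\hat w^{1/2}\rangle_a$, which proves the second bound. ∎

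For $1\le\eta\le N$, Lemma 2 gives $\|\sum_i(x_i+\eta)^{-2}\|_q\lesssim1/\eta$ and

$$G+i=-\int_{-L}^Le(y)\,w(z-y)\,dy,\qquad\|G+i\|_q+\eta\|G'\|_q\lesssim\frac{\log(2+|z|)}\eta .\tag{11}$$

If also $|\theta|\lesssim\eta$, the loop equation becomes linear, with an error measured in $L^q$:

$$\mathcal L_a\Phi_z=-2i\lambda(G+i)-i\alpha+\frac{a+\lambda_2-\lambda}N+O(\eta^{-2+\varepsilon}).\tag{12}$$

## IV. Transport Equation

The variational principle and Lemma 2 show that $E-E_{\lambda_1}$ and $\langle\hat V_1\rangle$ are bounded. So is $Q_N$. Since $\partial_aE_a=\lambda/2+O(1/N)$ for bounded $a$, there is a bounded sequence $a=a_N$ with

$$E_a=E-\tfrac12\langle\hat V_1\rangle,\qquad\mathcal Q(a)=Q_N+O(1/N).\tag{13}$$

We fix this $a$ through section VI. Until we prove there that $a>1$, we use $\Psi_a$ only as a positive pointwise solution of its eigenvalue equation.

Put $F=-\log(\Psi/\Psi_a)$, $p=\nabla F$ and $W=W_a$. Lemma 1(ii) says that

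$$(a-a_+)\kappa(x_i)\le p_i\le(a-a_-)\kappa(x_i).\tag{14}$$

Thus $|p_i|\lesssim1/x_i$. Our aim is to gain almost a full power of $x_i$.

Subtracting the two eigenvalue equations, and then differentiating, gives

$$\operatorname{div}p+|p|^2=E-E_a-\hat W,\qquad(-\mathcal L+\mathsf B)p=\nabla\hat W .\tag{15}$$

Here $\mathsf B=-Db^a$ is the symmetric matrix with quadratic form

$$u\cdot\mathsf Bu=2\lambda\sum_{i<j}\big[w(x_i-x_j)(u_i-u_j)^2+w(x_i+x_j)(u_i+u_j)^2\big]+2\sum_i\big[aw(x_i)+\lambda_2w(x_i-L)\big]u_i^2 .$$

Consider $Z(z)=p\cdot v_z$, and write $v=v_z$. We have $b=b^a-2p$ and $(Kv)_i=(\mathsf Bv)_i-v'(x_i)b_i^a-v''(x_i)$. The product rule and the second equation in (15) give

$$\mathcal LZ=p\cdot Kv-v\cdot\nabla\hat W+2\operatorname{div}(v'p)+2\sum_iv'(x_i)p_i^2 .$$

Set $g_i=[v'(x_i)-v'(0)]p_i$. The first equation in (15) eliminates the terms proportional to $v'(0)$ that contain $p$:

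$$-\mathcal LZ+p\cdot Kv=v\cdot\nabla\hat W+2v'(0)(\hat W-E+E_a)-2g\cdot p-2\operatorname{div}g .$$

Now insert Eqs. (9) and (13), and $v'(0)=2w(z)$. With $Y=\hat V_1-\langle\hat V_1\rangle$ we obtain

$$(-\mathcal L-2i\lambda\,\partial_z)Z=2w(z)\,Y+\mathcal R-2\operatorname{div}g,\tag{16}$$

$$\mathcal R=-[2\lambda(G+i)+\alpha]Z'-(\lambda-1)Z''-2g\cdot p+\sum_i\Big\{[v-xv'(0)]W'+\gamma_av'(0)(xw'+2w)\Big\}_{x=x_i}.$$

The choice (13) is the one that gives the source $Y$ zero mean.

Let $\Lambda=1+|\theta|/\eta$ and $1\le\eta\le N$. Up to factors $\Lambda^C$, Eq. (7) gives on $[0,L]$

$$|\partial_z^kv|\lesssim\frac{x}{\eta^k(x+\eta)^2},\qquad|v'(x)-v'(0)|\lesssim\frac{x^2}{\eta^2(x+\eta)^2},\qquad|v(x)-xv'(0)|\lesssim\frac{x^3}{\eta^2(x+\eta)^2}.$$

Moreover $|W'|\lesssim x^{-3}$ and $|xw'+2w|\lesssim N^{-2}$. With Eqs. (11) and (14) this yields

$$\|\partial_z^kZ\|_q\lesssim\Lambda^C\eta^{-1-k},\quad\|\mathcal R\|_q\lesssim\Lambda^C\eta^{-3+\varepsilon},\quad\|g\|_q\lesssim\Lambda^C\eta^{-5/2},\quad\|Kv\|_q\lesssim\Lambda^C\eta^{-3/2}.\tag{17}$$

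Vector fields are measured in the Euclidean norm. All these quantities are holomorphic in $e^{iz/N}$ and vanish at $e^{iz/N}=0$. By the Schwarz lemma their bounds at $\eta=N$ persist for $\eta>N$ with a factor $e^{1-\eta/N}$. So Eq. (17) holds for all $\eta\ge1$.

For fixed $N$ and $z$, the functions $Z$, $Z'$, $Y$, $\mathcal R$ and $g$ are bounded. Testing Eq. (16) with $\chi_\delta^2\bar Z$ shows that $Z$ lies in the form domain of $\mathcal L$, and that

$$\|\nabla Z\|_2\lesssim\Lambda^C\eta^{-3/2}.\tag{18}$$

Equation (16) therefore holds in the form sense.

## V. Relaxation near the Wall

**Lemma 3.** *If $\varphi$ is Lipschitz with compact support in $[0,\infty)$, then $\|P_t\hat\varphi-\langle\hat\varphi\rangle\|_2\lesssim(1+t)^{-1+\varepsilon}$.*

*Proof.* Let $\xi(x)=1-x/L$ and $\Pi=\xi\cdot\nabla\log\Psi$. Differentiating $\Delta\log\Psi+|\nabla\log\Psi|^2=\mathcal V-E$ gives

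$$\mathcal L\Pi=\mathcal F,\qquad\mathcal F=\xi\cdot\nabla\mathcal V-\frac2L(\mathcal V-E).\tag{19}$$

The field $\xi$ moves the left wall and fixes the right one, so $\mathcal F$ represents the force on the left wall.

*The force is increasing.* The function $f(u)=\sum_{n\ne0}n(u+2Ln)^{-4}$ is odd and decreasing on $(-2L,2L)$. Hence $f(u)+f(u')\ge0$ whenever $u+u'\le0$. The series for $w$ gives

$$\begin{aligned}\partial_i\mathcal F={}&24\lambda(\lambda-1)\sum_{j\ne i}\big[f(x_i-x_j)+f(x_i+x_j-2L)\big]+12\lambda_2(\lambda_2-1)f(x_i-L)\\&+6\lambda_1(\lambda_1-1)\big[f(x_i)+f(x_i-2L)\big]+\xi(x_i)V''(x_i)-\frac3LV'(x_i).\end{aligned}$$

The first three terms are nonnegative. On bounded intervals $f(x)+f(x-2L)=x^{-4}+O(N^{-4})$. By Eq. (4), $\partial_i\mathcal F\ge0$ everywhere, and $\partial_i\mathcal F\gtrsim1$ when $x_i$ lies in a fixed bounded interval.

*The force dominates local observables.* Write $\varphi$ as a difference of two increasing Lipschitz functions of compact support. It suffices to treat one of them, so let $\varphi$ be increasing, and put $A=\hat\varphi-\langle\hat\varphi\rangle$. Then $O=P_{2t}A$ and $C\mathcal F-A$ are increasing for a suitable $C$. By the FKG inequality,

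$$\|P_tA\|_2^2=\langle AO\rangle\le C\langle\mathcal FO\rangle=C\langle\Pi\,\mathcal LO\rangle\le C\|\mathcal LP_t\Pi\|_2\,\|P_tA\|_2 .\tag{20}$$

To justify the integration by parts, note that $O$ is bounded and Lipschitz. At distance $\delta$ from $\partial\Omega$ we have $\Pi=O(\delta^{-1})$ and $\mathcal F=O(\delta^{-3})$. By Eq. (6), $\Pi\in L^2$, $\mathcal F\in L^1$, and the cutoff errors are $O(\delta^\gamma)$.

*Decomposition of $\Pi$ into scales.* Put

$$h_s=-v_{is}=\frac{\sin(x/N)}{N[\cosh(s/N)-\cos(x/N)]}=\frac2N\sum_{k\ge1}e^{-ks/N}\sin\frac{kx}N .\tag{21}$$

Then $\int_0^\infty h_s\,ds=\pi\xi$, and hence

$$\Pi={\rm const}-\frac1{2\pi}\int_0^\infty\operatorname{div}v_{is}\,ds,\qquad\operatorname{div}v_z=\mathcal L_a\Phi_z-2Z(z).$$

For $s\ge1$, Eqs. (12), (17) and (18) give

$$\|\operatorname{div}v_{is}\|_2\lesssim s^{-1+\varepsilon},\qquad\|\nabla\operatorname{div}v_{is}\|_2=\|Kv_{is}+2\nabla Z\|_2\lesssim s^{-3/2}.$$

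The range $s>N$ is again covered by the Schwarz lemma.

For $s\le1$ put $S(s)=\sum_i(x_i^2+s^2)^{-1}$, so that $S(s)\le\min(\hat w,S(1)/s^2)$. We have $|G(is)|\lesssim sS(s)$ and $|G'(is)|+|Z(is)|\lesssim S(s)$. Equation (8) then gives

$$\int_0^1|\operatorname{div}v_{is}|\,ds\lesssim1+(1+S(1))\int_0^1S(s)\,ds\lesssim1+(1+S(1))^{3/2}\,\hat w^{1/2}.$$

This is bounded in $L^2$ by Lemma 2.

For $t\ge1$ split the integral at $s=t$. This gives $\Pi={\rm const}+\Pi_0+\Pi_1$ with $\|\Pi_0\|_2\lesssim t^\varepsilon$ and $\|\nabla\Pi_1\|_2\lesssim t^{-1/2}$. By the spectral theorem,

$$\|\mathcal LP_t\Pi\|_2\le t^{-1}\|\Pi_0\|_2+t^{-1/2}\|\nabla\Pi_1\|_2\lesssim t^{-1+\varepsilon}.$$

Equation (20) completes the proof. ∎

The constant in Lemma 3 depends on $V$ only through its support, its $C^2$ norm and the margin $c$ in the proof of Lemma 1.

## VI. Effective Coupling Constant

Integrate Eq. (16) along the line $z_t=z+2i\lambda t$:

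$$Z(z)=\int_0^\infty P_t\big[2w(z_t)Y+\mathcal R(z_t)-2\operatorname{div}g(z_t)\big]dt .\tag{22}$$

We have $|w(z_t)|\lesssim(\eta+t)^{-2}$ and $\|P_t\operatorname{div}g\|_2\le t^{-1/2}\|g\|_2$. Lemma 3 and Eq. (17) therefore give

$$\|Z(z)\|_2\lesssim\Lambda^C\eta^{-2+\varepsilon}\qquad(\eta\ge1).\tag{23}$$

If $a<a_-$, Eq. (14) gives $\|Z(iN)\|_2\gtrsim(a_--a)/N$. Thus $a\ge a_--o(1)$, and $a$ stays in a compact subset of $(1,\infty)$.

Equation (23) controls smooth averages of the $p_i$. We now pass to absolute values. For a vector field $u$ define

$$T_R(u)=\sum_i\frac{x_i|u_i|}{(x_i+R)^2},\qquad\text{and put}\qquad U_R=\sum_{R\le x_i\le2R}|p_i| .$$

We shall use the following kernel, for $0\le\theta\le L$ and $\eta\le N$:

$$k_z(x)=-\operatorname{Im}v_z(x)=\frac{\sin(x/N)\sin(\theta/N)\sinh(\eta/N)}{N\,|\cos(x/N)-\cos(z/N)|^2},\qquad0\le k_z(x)\lesssim\min\Big(\frac1\eta,\frac{x\theta\eta}{|z-x|^4}\Big).\tag{24}$$

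**Proposition 4.** *For $R\ge1$, $\|U_R\|_2\lesssim R^{-1+\varepsilon}$ and $\|T_R(p)\|_2\lesssim R^{-2+\varepsilon}$.*

*Proof.* Write $T_R=T_R(p)$. Fix a small $\varepsilon$ and let $M=\sup_{R\ge1}R^{1-\varepsilon}\|U_R\|_2$, which is finite for each $N$. A dyadic sum gives

$$\|T_R\|_2\lesssim(1+M)R^{-2+\varepsilon}.\tag{25}$$

It remains to bound $M$.

*Energy estimate.* Let $\zeta$ equal $1$ on $[R/2,4R]$ and vanish outside $[R/4,8R]$, with $0\le\zeta\le1$ and $|\zeta'|\lesssim1/R$. Put $\zeta_i=\zeta(x_i)$ and $u_i=\zeta_ip_i$. Testing the second equation in (15) with $\zeta_i^2p_i$ gives

$$\langle u\cdot\mathsf Bu\rangle\le\Big\langle\sum_i\zeta'(x_i)^2p_i^2+\sum_{i<j}|\mathsf B_{ij}|(\zeta_i-\zeta_j)^2|p_ip_j|+\sum_i\zeta_i^2|p_iW'(x_i)|\Big\rangle .$$

For $i<j$ we have $|\mathsf B_{ij}|=2\lambda[w(x_i-x_j)-w(x_i+x_j)]\lesssim(x_i/x_j)(x_j-x_i)^{-2}$. Hence

$$|\mathsf B_{ij}|(\zeta_i-\zeta_j)^2\lesssim\frac{x_ix_j}{(x_i+R)^2(x_j+R)^2},$$

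and the right side of the estimate is $\lesssim\langle T_R^2+R^{-2}T_R\rangle$. Extend $p$ and $u$ as odd functions of the points $y=\pm x_j$, and put $\mathcal D_i=\sum_{y\ne x_i}w(x_i-y)[u_i-u(y)]^2$. Then

$$\Big\langle\sum_i\mathcal D_i\Big\rangle\lesssim\langle u\cdot\mathsf Bu\rangle\lesssim\|T_R\|_2^2+R^{-4}.\tag{26}$$

*Comparison with a local average.* Let $R\le L$ and $r=R^{1-\sigma}$, with $\sigma>0$ small. Take a grid of $O(R/r)$ points $\theta$ in $[R,2R]\cap[0,L]$ with spacing at most $r$, and put $z=\theta+ir$. By Eq. (11), $|G(z)+i|\le1/2$ at all these points, except on an event whose probability is smaller than any power of $R$. That event is negligible by Eq. (14) and Lemma 2. Outside it, each grid point has $O(r)$ particles within distance $r$.

Let $x_i\in[R,2R]$ be one of these particles, and put $m(y)=-\operatorname{Im}\kappa(z-y)$. Then

$$-p_i\operatorname{Im}G(z)=-\operatorname{Im}Z(z)+\sum_ym(y)[u_i-u(y)]-\sum_jk_z(x_j)(1-\zeta_j)p_j .$$

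By Eq. (10), $0<m(y)\lesssim r\,w(x_i-y)$, while $\sum_ym(y)\le3/2$. The Cauchy–Schwarz inequality and Eq. (24) give

$$|p_i|\lesssim|Z(z)|+(r\mathcal D_i)^{1/2}+\frac rR\,T_R .$$

Sum over $i$ and use Eqs. (23), (25) and (26):

$$R^{1-\varepsilon}\|U_R\|_2\lesssim R^{C\sigma-\varepsilon}+R^{-\sigma/2}(1+M).$$

Choose $\sigma<\varepsilon/C$. For $R$ above a constant, the left side is then at most $C'+M/2$. For smaller $R$ it is bounded by Eq. (14) and Lemma 2. Thus $M\lesssim1$. ∎

In this sense the wall is equivalent, at large distances, to the inverse-square wall with the coupling $a$ of Eq. (13).

## VII. Phase Shift and Friedel Sum Rule

The next lemma turns an estimate on drifts into an estimate on particle positions.

**Lemma 5.** *Let $a$ lie in a compact subset of $(1,\infty)$. Let $X$ be a stationary diffusion in $\Omega$ with noise $\sqrt2\,dB$ and drift $b^a+u$. Suppose that $X$ obeys the first bound of Lemma 2, and that $\mathbb E\,T_R(u)\lesssim R^{-2+\varepsilon}$ for $1\le R\le N$. Then $X$ can be coupled to $X'\sim\mu_a$ so that, for each fixed $r$,*

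$$\mathbb E\int_{|x-\theta|\le r}|n_X(x)-n_{X'}(x)|\,dx\lesssim\theta^{-1+\varepsilon},\qquad1\le\theta\le N .\tag{27}$$

*Proof.* Run a stationary diffusion $X'$ with drift $b^a$ and the same noise as $X$. Let $v=\phi'\ge0$ be a superposition of the functions (21) and (24), and let $\Phi=\hat\phi$. Apply Itô's formula to $\sum_i|\phi(X_i)-\phi(X_i')|$. No local time appears, because $X-X'$ is $C^1$ in time.

Let $X\wedge X'$ and $X\vee X'$ be the coordinatewise minimum and maximum. Since $b_i^a$ increases in $x_j$ for $j\ne i$, the drift of this sum is at most

$$\mathcal L_a\Phi(X\vee X')-\mathcal L_a\Phi(X\wedge X')+\sum_iv(X_i)|u_i| .$$

Take a weak limit of the time-averaged law of $(X,X')$. This is a coupling, independent of $v$, for which

$$\mathbb E\int_0^1\sum_i|X_i-X_i'|\,(Kv)_i(x^s)\,ds\le\mathbb E\sum_iv(X_i)|u_i| .\tag{28}$$

Here $x^s$ is the segment from $X\wedge X'$ to $X\vee X'$. For any function $k$,

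$$\int_0^1\sum_i|X_i-X_i'|\,k(x_i^s)\,ds=\int k\,|n_X-n_{X'}|\,dx .$$

We may assume that $\theta$ is large. The counting function of $x^s$ lies between $n_X$ and $n_{X'}$. By Eq. (11) there is therefore a random $\Xi\ge1$, with $\|\Xi\|_q\lesssim\log^2\theta$, such that $|G(z)+i|\le\Xi/\operatorname{Im}z$ on the whole segment. This holds simultaneously at $z=i\theta$ and at $z=\theta+i\eta$ for $1\le\eta\le\theta$.

Write $k_\eta=k_{\theta+i\eta}$, $\eta_0=\theta^\varepsilon$ and $\dot h=-\partial_sh_s|_{s=\theta}\ge0$. Choose

$$v=C_0\,\theta h_\theta+\int_{\eta_0}^\theta k_\eta\,d\eta\ \lesssim\ \frac{x\,\theta\log\theta}{(x+\theta)^2}.$$

The right side of Eq. (28) is then $\lesssim\theta\log\theta\;\mathbb E\,T_\theta(u)\lesssim\theta^{-1+\varepsilon}$.

For the left side, Eqs. (7), (21) and (24) give, for $j=1,2$ and $\eta_0\le\eta\le\theta$,

$$|\partial_z^jv_{\theta+i\eta}|\lesssim\eta^{-j}k_\eta,\qquad|\partial_z^jv_{i\theta}|\lesssim\theta^{1-j}\dot h,\qquad k_\eta\lesssim\frac\eta{\eta_0}k_{\eta_0},\qquad k_\theta\lesssim\theta\dot h .$$

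Equation (9) therefore yields

$$Kv=2\lambda C_0\,\theta\dot h\Big[1+O\Big(\frac\Xi\theta\Big)\Big]-2\lambda k_\theta+2\lambda k_{\eta_0}\Big[1+O\Big(\frac{\Xi\log\theta}{\eta_0}\Big)\Big].$$

For large $C_0$ this is at least $k_{\eta_0}$ on the event $\Xi\le\theta^{\varepsilon/2}$. The complementary event has probability smaller than any power of $\theta$. It is negligible because $|Kv|\lesssim\Xi\,\theta^C(1+x)^{-3}$. Finally $k_{\eta_0}\gtrsim1/\eta_0$ for $|x-\theta|\le\eta_0$, which proves Eq. (27). ∎

By Proposition 4, Lemma 5 applies to $\mu$, with $u=-2p$ and $a=a_N$.

It also compares two integrable walls $1<a<a'$. Put

$$\tau=\frac{\pi(a'-a)}{2\lambda}=\pi[\mathcal Q(a)-\mathcal Q(a')],$$

and map $\mu_a$ by $x\mapsto\tau+(1-\tau/L)x$. The image is reversible for a drift $\tilde b$. This drift is built from the function $\tilde\kappa$ obtained from $\kappa$ by replacing $N$ with $N-\tau/\pi$. With $d=\tilde\kappa-\kappa$ and $J(x,y)=d(x-y)+d(x+y-2L)$, the difference $u=\tilde b-b^{a'}$ is

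$$u_i=2\lambda\sum_{j\ne i}J(x_i,x_j)+2a\,\tilde\kappa(x_i-\tau)-2a'\kappa(x_i)+O(N^{-2}).$$

For $x\ge\tau+1$ the partial fraction series give $|J|\lesssim(x+y)^{-2}$ and $|\partial_yJ|\lesssim(x+y)^{-3}$. The principal value integral of a cotangent over a period vanishes, so

$$\frac{2\lambda}\pi\int_\tau^LJ(x,y)\,dy=\frac{2\lambda}\pi\int_{-\tau}^\tau\kappa(x-y)\,dy=2(a'-a)\kappa(x)+O(x^{-2}).$$

The terms of order $1/x_i$ in $u_i$ cancel, and what remains is

$$|u_i|\lesssim x_i^{-2}+\int_\tau^L\frac{|e(y)|\,dy}{(x_i+y)^3}.$$

For $x_i<\tau+1$ we have instead $|u_i|\lesssim(x_i-\tau)^{-1}\sum_j(1+x_j)^{-2}$. Lemma 2 now gives $\mathbb E\,T_R(u)\lesssim R^{-2+\varepsilon}$. Hence Lemma 5 couples $\mu_{a'}$ to the image of $\mu_a$.

*Proof of Theorem 1.* Integration by parts gives

$$O_\theta=(-1)^k\int\partial_1\cdots\partial_kf(y_1-\theta,\dots,y_k-\theta)\prod_j\Big(n(y_j)-\frac\theta\pi\Big)dy .$$

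By Lemma 2 the factors are at most $\theta^\varepsilon$ outside a negligible event. Two measures coupled as in Eq. (27) therefore give the same average of $O_\theta$, up to $O(\theta^{-1+\varepsilon})$.

The dilation by $1-\tau/L$ moves the points near $\theta$ by $O(\theta/N)$, which is $O(1/\theta)$ for $\theta\le\sqrt N$. Consequently

$$\langle O_\theta\rangle=\langle O_\theta\rangle_{a_N}+O(\theta^{-1+\varepsilon}),\qquad\langle O_\theta\rangle_{a'}=\langle O_{\theta+\pi[\mathcal Q(a')-\mathcal Q(a)]}\rangle_a+O(\theta^{-1+\varepsilon}).\tag{29}$$

The second relation is symmetric in $a$ and $a'$. Apply it to $\lambda_1$ and $a_N$, and use Eq. (13). ∎

*Proof of Theorem 2.* The case $V=0$ is proved in the appendices. For general $V$, pass to a further subsequence on which $Q_N\to Q$. Theorem 1 with $k=1$ then gives the oscillations.

The same couplings give

$$\int f(x-\theta)\big[\langle n(x)\rangle-\langle n(x+\pi(Q_N-Q_0))\rangle_{\lambda_1}\big]dx=O(\theta^{-1+\varepsilon}).$$

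In the limit, every local average of $\int_0^X\rho-X/\pi$ therefore tends to $Q$. Since $\int_0^X\rho$ is monotone, the averaging can be removed. So $Q$ is determined by $\rho$, and no further subsequence was needed. ∎

## VIII. Orthogonality Catastrophe

Let $a=a_N$, and let $c$ run between $a$ and $\lambda_1$. We compare $I(c)=\log(\Psi,\Psi_c)$ with $I_0(c)=\log(\Psi_a,\Psi_c)$.

By Selberg's integral, the squared norm of the product in Eq. (3), with first coupling $c$, is proportional to

$$\prod_{j=0}^{N-1}\frac{\Gamma(c+\frac12+j\lambda)}{\Gamma(c+\lambda_2+1+(N+j-1)\lambda)}.$$

The second derivative of its logarithm in $c$ is $\lambda^{-1}\log N+O(1)$. Hence

$$I_0(c)=-\frac{(c-a)^2}{8\lambda}\log N+O(1),\qquad\langle\Phi_0\rangle_{a_+}-\langle\Phi_0\rangle_{a_-}\lesssim\log N .\tag{30}$$

By Eq. (13), Theorem 3 follows if $I(a)=O(1)$ and $I'(c)-I_0'(c)=o(\log N)$ uniformly in $c$.

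*The value at $c=a$.* Let $\mathcal H$ denote relative entropy. Jensen's inequality gives $0\ge I(a)\ge-\frac12\mathcal H(\mu|\mu_a)$. Since $\mu_a$ is log-concave, $\mathcal H(\cdot|\mu_a)$ is displacement convex and lies above its tangent [20]. For the optimal quadratic coupling of $X\sim\mu$ and $X'\sim\mu_a$ this reads

$$\mathcal H(\mu|\mu_a)\le\mathbb E\Big[\nabla\log\frac{d\mu}{d\mu_a}(X)\cdot(X-X')\Big]\le2\,\mathbb E\sum_i|p_i|\,|X_i-X_i'| .$$

By Lemma 2, $\sup_ii^{-\varepsilon}|x_i-\pi i|$ has bounded moments under both measures. By Proposition 4 the particles in $[R,2R]$ therefore contribute $O(R^{-1+2\varepsilon})$. Those in $(0,1)$ contribute $O(1)$, by Eq. (14) and Lemma 2. Thus $I(a)=O(1)$.

*The derivative.* Put $\bar c=(a+c)/2$, and let $\omega$ be the probability measure proportional to $\Psi\Psi_c\,dx\propto e^{-F}\mu_{\bar c}$. It is admissible, and

$$I'(c)-I_0'(c)=\mathbb E_\omega\Phi_0-\langle\Phi_0\rangle_{\bar c}.$$

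Integration by parts gives $\mathbb E_\omega\mathcal L_{\bar c}\Phi_z=\mathbb E_\omega Z(z)$ and $\langle\mathcal L_{\bar c}\Phi_z\rangle_{\bar c}=0$. In the range of Eq. (12) it follows that

$$|\mathbb E_\omega G(z)-\langle G(z)\rangle_{\bar c}|\lesssim\mathbb E_\omega|Z(z)|+\eta^{-2+\varepsilon}.$$

Now $\Phi_0={\rm const}-\frac i2\int_0^\infty[G(is)+i]\,ds$. The range $s<1$ contributes $O(1)$ by the bound on $\hat w$. The range $s>N$ contributes $O(1)$ to the difference of the averages, by the last estimate at $\eta=N$ and the Schwarz lemma. Therefore

$$|I'(c)-I_0'(c)|\lesssim1+\int_1^N\mathbb E_\omega|Z(is)|\,ds .\tag{31}$$

*Higher moments of $Z$.* To pass from $\mu$ to $\omega$ we need the bound

$$\|Z(is)\|_{L^q(\mu)}\lesssim s^{-3/2}\qquad(s\ge1).\tag{32}$$

We estimate the three terms of Eq. (22). The term with $\mathcal R$ is covered by Eq. (17).

For the term with $g$, take two copies of the diffusion started at $x$ and $x'$. Because $Db\le0$, an extra drift of size $|x-x'|/t$ makes them meet by time $t$. Girsanov's theorem then gives $|\nabla P_tO|\lesssim t^{-1/2}(P_t|O|^{q'})^{1/q'}$ for every $q'>1$, as in Ref. [21]. By duality $\|P_t\operatorname{div}g\|_q\lesssim t^{-1/2}\|g\|_q$, so this term is $O(s^{-2})$.

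For the term with $Y$, let $E(\sigma)$ be the ground-state energy for the potential $V-\sigma V_1$. This potential is $C^2$ and satisfies Eq. (4) uniformly for small $\sigma$. By second-order perturbation theory, $-E''(\sigma)/2$ is the time integral of the autocovariance of $\hat V_1$ in that model. It is bounded by Lemma 3. The Feynman–Kac formula gives, for the stationary diffusion,

$$\mathbb E\exp\Big(\sigma\int_0^TY(X_t)\,dt\Big)\le\exp\big(T[E-\sigma\langle\hat V_1\rangle-E(\sigma)]\big)\le e^{CT\sigma^2}.$$

Taking $\sigma$ of order $\pm T^{-1/2}$ shows that $\|\int_0^TP_tY\,dt\|_q\lesssim\sqrt{1+T}$. Integrating by parts in $t$, with $|w'(z_t)|\lesssim(s+t)^{-3}$, proves Eq. (32).

*Change of measure.* Let $f=\log(\Psi_c/\Psi)$. The functions $C\Phi_0\pm f$ are increasing for a suitable $C$. Admissibility and Eq. (30) give

$$\mathcal H(\omega|\mu)\le\mathbb E_\omega f-\langle f\rangle\lesssim\log N .$$

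Fix $\delta>0$. For $s\ge N^\delta$ let $A_s=\{|Z(is)|>s^{-5/4}\}$. By Eq. (32), $\mu(A_s)$ is smaller than any power of $N$. The entropy inequality gives, uniformly in $s$,

$$\omega(A_s)\le\frac{\mathcal H(\omega|\mu)+\log2}{\log(1/\mu(A_s))}\to0 .$$

Also $\|Z(is)\|_{L^2(\omega)}\lesssim1/s$, by Eq. (14) and Lemma 2. Hence $\mathbb E_\omega|Z(is)|=o(1/s)$ for $s\ge N^\delta$. The integral in Eq. (31) is at most $C\delta\log N+o(\log N)$. Since $\delta$ is arbitrary, Theorem 3 follows. ∎

## IX. Discussions

For repulsive couplings and convex walls, the single number $Q_N$ governs the translation of the correlation functions, the displaced charge and the orthogonality exponent. The amplitudes $d_l(\lambda)$ with $l^2<\lambda$ do not depend on the shape of the wall. This is the universality proposed in Ref. [6] on the evidence of the inverse-square family. The bound $I(a_N)=O(1)$ explains why that family is representative: the true ground state has an overlap bounded away from zero with one of its members.

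Several questions remain open.

- Harmonics with $l^2\ge\lambda$ lie below our error term, and the density is controlled only after averaging over a window of fixed size.
- We have not shown that $Q_N$ converges along the full sequence of $N$. For this reason Theorems 1 and 3 are stated at finite $N$, and Theorem 2 for each thermodynamic limit.
- For $\lambda<1$ the argument of Lemma 1(i) fails.
- We expect that some condition on $V$ is needed. A non-convex potential can form a quantum dot at the wall, whose charge is predicted to jump at strong repulsion [22].
- An impurity in the bulk, the setting of Kane and Fisher [4], is not covered.

## Appendix A: Density of the Integrable Model

Let $V=0$, let the first coupling be $a>1$, and put $\nu=(a+\frac12)/\lambda-1$. We use the following known result (Ramírez and Rider [23]; Li and Valkó [24], Proposition 12 and Corollary 17). As $N\to\infty$, the points $x_i^2/4$ converge in law to the spectrum of the hard-edge operator $\mathfrak G_{2\lambda,\nu}$. After a logarithmic change of variable, the limiting $x_i$ are the eigenfrequencies of

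$$-(mf')'=x^2mf\quad\text{on }(0,1),\qquad m(r)=r^{2\nu+1}\exp\big(2\lambda^{-1/2}B(\log r)\big).$$

Here $B$ is a Brownian motion, and the boundary conditions are Neumann at $0$ and Dirichlet at $1$. By Lemma 2 the expectations used below also converge.

Solve this equation with $x=1$ on $(0,\infty)$, and put $\tan(\psi/2)=-f'/f$ with $\psi_0=0$. Then $d\psi=2\,dt-\sin\psi\circ d\log m$, and the generator is

$$2\partial_\psi+\frac1t\mathcal A,\qquad\mathcal A=\frac2\lambda(\sin\psi\,\partial_\psi)^2-(2\nu+1)\sin\psi\,\partial_\psi .\tag{A1}$$

The phase crosses multiples of $\pi$ only upward. By scaling and Sturm's oscillation theorem, $n(x)$ has the law of $\lfloor(\psi_x+\pi)/2\pi\rfloor$. So $\rho$ is the intensity of the times $t_k$ at which $\psi$ reaches $(2k-1)\pi$.

We treat the Fourier moments as in Refs. [10, 11]. The functions $m_l(t)=e^{-2ilt}\,\mathbb Ee^{il\psi_t}$ obey

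$$m_l'=-\frac{l^2}{\lambda t}m_l+\frac1t\sum_{j=\pm1,\pm2}c_{lj}\,e^{2ijt}m_{l+j},\qquad|c_{lj}|\lesssim l^2 .\tag{A2}$$

Put $\tilde m_l=m_l-t^{-1}\sum_jc_{lj}e^{2ijt}m_{l+j}/(2ij)$. Since $|m_l|\le1$, we get $\tilde m_l'=-l^2\tilde m_l/(\lambda t)+O(l^4t^{-2})$. Hence for $t\ge2$,

$$m_l(t)=C_l\,t^{-l^2/\lambda}+O(l^4t^{-1}\log t),\tag{A3}$$

where we set $C_l=0$ for $l^2\ge\lambda$.

*The density.* Let $f$ be smooth with support in $(-r,r)$, and put $t_*=\theta-r$. Let $s_k(t)=t+[(2k-1)\pi-\psi_t]/2$, so that $s_k(t_k)=t_k$. Apply Itô's formula to $f(s_k(t)-\theta)$ from time $t_*$ until $\min(t_k,\theta+r)$. Only $\mathcal A/t$ contributes to the drift, and only boundedly many $k$ contribute at each time. Therefore

$$\mathbb E\sum_kf(t_k-\theta)=\mathbb E\sum_kf(s_k(t_*)-\theta)+O(1/\theta).$$

By Poisson summation,

$$\int f(x-\theta)\rho(x)\,dx=\frac1\pi\sum_{l\in\mathbb Z}(-1)^lm_l(t_*)\int f(x-\theta)e^{2ilx}dx+O(1/\theta).\tag{A4}$$

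For $l^2<\lambda$ define $A_l$ by

$$(-1)^lC_l=2^{-l^2/\lambda}\,e^{2\pi il\mathcal Q(a)}A_l .\tag{A5}$$

Comparing Eqs. (A3) and (A4) with the second relation in Eq. (29) shows that $A_l$ depends only on $\lambda$, and not on $a$. Appendix B proves that $A_l=d_l(\lambda)$, which gives the oscillations in Theorem 2 for $V=0$.

*The charge.* By Eq. (A3), $\psi_t$ becomes uniformly distributed modulo $2\pi$. Hence $\mathbb En(t)=\mathbb E\psi_t/2\pi+o(1)$. The derivative of $\mathbb E\psi_t-2t$ is $O((|m_1|+|m_2|)/t)$, which is integrable. So $\mathbb Ee(x)$ has a limit $e_\infty$.

Let $N\to\infty$ and then $s\to\infty$. Equation (11) gives $\mathbb E[G(is)+i]=[2e_\infty+o(1)]/(is)$. The average of Eq. (12) gives $2i\lambda\,\mathbb E[G(is)+i]=-(2a-\lambda)/s+O(s^{-2+\varepsilon})$. Thus $e_\infty=\mathcal Q(a)$, which is the sum rule for $V=0$.

## Appendix B: Analytic Continuation in the Coupling Constant

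Fix $l\ge1$. We prove that $A_l(\lambda)=d_l(\lambda)$ for all $\lambda>l^2$. Since $A_l$ does not depend on $a$, we may choose $\nu$ differently in each step.

*Integer coupling.* For integer $\lambda$ and $\nu=1$ the density is [8]

$$\rho(x)={\rm const}\cdot x^{2\lambda-1}\int_{[0,2\pi]^{2\lambda}}\prod_jd\phi_j\,e^{i\nu\phi_j+ix\cos\phi_j}\prod_{j<k}\Big|\sin\frac{\phi_j-\phi_k}2\Big|^{2/\lambda}.$$

This is the replica integral of Ref. [6] with $2\lambda$ replicas, so no replica limit is involved.

The logarithm of the last product has a smooth derivative along the vector field $\sum_j\sin\phi_j\,\partial_j$. Integration by parts along this field localizes the integral at the points where every $\phi_j$ is $0$ or $\pi$. Near $0$ use $2\sin(\phi_j/2)$ as variables, and similarly near $\pi$. Polar coordinates in each cluster then reduce the integral to Fresnel integrals.

By Mehta's integral, a cluster of $k$ variables contributes, with relative error $O(1/x)$,

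$$(2\pi)^{k/2}\,2^{-k(k-1)/\lambda}\,e^{\pm ikx}\,(\pm ix)^{-\frac k2-\frac{k(k-1)}{2\lambda}}\prod_{j=1}^k\frac{\Gamma(1+j/\lambda)}{\Gamma(1+1/\lambda)}.$$

The upper sign applies at $0$. The lower sign applies at $\pi$, with a further factor $e^{i\pi\nu k}$. There are $\binom{2\lambda}{\lambda+l}$ points with $\lambda+l$ variables at $0$. Their total contribution, divided by that for $l=0$, is $d_l(\lambda)(2x)^{-l^2/\lambda}e^{2il(x+\pi\mathcal Q(a))}$. So $A_l=d_l$ at every integer $\lambda>l^2$.

*Complex coupling.* For $\operatorname{Re}\lambda>0$ and $0<s\le t$, solve

$$\partial_su+2\partial_\psi u+s^{-1}\mathcal Au=0,\qquad u(t,\psi)=e^{il\psi},$$

and put $M(s,t)=u(s,0)$. On each Sobolev space $H^k$ of the circle, $\mathsf h=\sin\psi\,\partial_\psi$ is antisymmetric up to a bounded operator. Hence

$$\operatorname{Re}\big[\lambda^{-1}(\mathsf h^2u,u)\big]\le-\operatorname{Re}(\lambda^{-1})\|\mathsf hu\|^2+C|\lambda|^{-1}\|\mathsf hu\|\,\|u\|\le\frac{C'}{\operatorname{Re}\lambda}\|u\|^2 .$$

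The Fourier truncations of the equation obey the same estimate and are holomorphic in $\lambda$. So $u$ exists, is smooth in $\psi$, is holomorphic in $\lambda$, and satisfies

$$\|u(s)\|_{H^2}\lesssim(t/s)^\gamma,\qquad\gamma=C\Big(\frac1{\operatorname{Re}\lambda}+|2\nu+1|\Big).\tag{B1}$$

For real $\lambda$, $M(s,t)=\mathbb Ee^{il\psi_t^s}$, where $\psi^s$ starts from $0$ at time $s$. We claim that for $\nu\ge-\frac12$ and $s<s_1\le1\le t$,

$$|M(s,t)-\mathbb Ee^{il\psi_t}|\lesssim s_1^{c}+s^{1/2}(t/s_1)^C,\tag{B2}$$

locally uniformly in $\lambda$, with some $c>0$.

To see this, we may take $s_1$ small. Normalize $m(s_1)=s_1^{2\nu+1}$. Outside an event of probability $O(s_1^c)$, determined by the noise before time $s_1$, we have $r^{1/10}\le m(r)/r^{2\nu+1}\le r^{-1/10}$ for all $r\le s_1$. Both $y=\tan(\psi/2)$ and $y^s=\tan(\psi^s/2)$ solve $(my)'=m(1+y^2)$. This gives $0\le y^s\le y\lesssim r^{4/5}$ up to time $s_1$, and then

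$$y(s_1)-y^s(s_1)\lesssim\frac{m(s)y(s)}{m(s_1)}\lesssim s^{1/2}s_1^{-C}.$$

Gronwall's inequality on $[s_1,t]$ proves Eq. (B2).

*Large coupling.* Take $\nu=-\frac12$, which corresponds to $a=(\lambda-1)/2$. Let $\operatorname{Re}\lambda\ge\lambda_*$, where $\lambda_*\ge4l^2$ is so large that $\gamma\le1/4$.

Since $\mathcal Au$ vanishes at $\psi=0$, we have $\partial_sM=-2\partial_\psi u(s,0)$. By Eq. (B1), $M(0,t)$ exists, is holomorphic in $\lambda$, and is $O(t^{1/4})$ for $t\ge1$, uniformly on the half-plane. The same holds for the neighboring values of $l$.

By Eq. (B2) these functions continue the moments $\mathbb Ee^{il\psi_t}$. Equation (A2) extends to them by the identity theorem. The derivation of Eq. (A3) now has the error $O(t^{-7/4})$ in the equation for $\tilde m_l$. It shows that $C_l$ is bounded and holomorphic on the half-plane.

Here $\mathcal Q(a)=1/(4\lambda)$, so $A_l-d_l$ is also bounded and holomorphic there. It vanishes at all large integers. These zeros violate the Blaschke condition, so $A_l=d_l$ for all real $\lambda>\lambda_*$.

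*All $\lambda>l^2$.* Take $\nu=1$, so that $a=2\lambda-\frac12$. Fix a compact interval in $(l^2,\infty)$, and set

$$f_n(\lambda)=t^{l^2/\lambda}e^{-2ilt}M(t^{-K_0},t),\qquad t=2^n .$$

For large $K_0$, Eqs. (A3) and (B2) show that $f_n\to C_l$ geometrically on the interval. By Eq. (B1), $|f_n|\lesssim2^{Cn}$ in a complex neighborhood of it.

The two-constants theorem, applied to $f_{n+1}-f_n$ above and below the real axis, gives geometric convergence in a disc about each interior point. Hence $A_l$ is real analytic on $(l^2,\infty)$. It equals $d_l$ for large $\lambda$, and therefore on the whole interval. ∎
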